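# Degrees of Freedom for Gaussian Latent Trees and Other Linear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The χ² test of a latent variable model usually takes the codimension of the model as its number of degrees of freedom. This can fail near singular and boundary points. This paper gives numbers that are valid uniformly over the model, for Gaussian data, a fixed graph and growing sample size. For every latent tree on $p\ge3$ observed variables, the worst-case limit law of the likelihood ratio statistic is exactly χ² with $(p-1)(p-2)/2$ degrees of freedom, whatever the tree. For every acyclic linear model with latent variables and independent errors, we give a valid, generally conservative, number in terms of in-degrees. We also show that, when correlated errors are allowed, computing the codimension itself is polynomial-time equivalent to computing the rank of a symbolic matrix.

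## 1 The χ² score, revisited

Silva's draft on the `Washdown` algorithm analyzes purification with an idealized score computed from the population covariance matrix. With data, that score is replaced by a χ² test, and the draft ends by noting that the correct number of degrees of freedom for latent models is an open question. This paper addresses that question. Section 2 contains the proofs, and Section 3 discusses their use in practice.

Let $\mathcal M$ be a set of $p\times p$ covariance matrices, and let $S$ be the sample covariance matrix of $n$ observations. The likelihood ratio statistic is

$$T_n=n\min_{\Sigma\in\mathcal M}L(S,\Sigma),\qquad L(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p .$$

The *nominal* number of degrees of freedom is $df=\binom{p+1}2-\dim\mathcal M$. We call a positive integer $d$ *valid* if, for every $q>0$,

$$\limsup_{n\to\infty}\ \sup_{\Sigma\in\mathcal M}P_\Sigma(T_n>q)\le P(\chi^2_d>q).$$

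The supremum is inside the limit. A valid number therefore needs no faithfulness assumption, and no lower bound on loadings or error variances. Table 1 lists the numbers that we obtain.

| Model (independent errors, $k$ latents) | Valid number | Sharpness |
|---|---|---|
| any latent tree, $p\ge3$ | $\binom{p-1}2$ | exact at every level |
| no observed variable has children, $k<p$ | $\binom p2+k-\mu$ | within $2k-1$ of the smallest valid number for pure models with freely correlated latents and at least three indicators each |
| any acyclic graph | $\binom p2-\lfloor\nu/2\rfloor$ | conservative in general |

Table 1: Here $\mu$ is the sum of the $p-k$ smallest in-degrees of observed nodes, and $\nu$ is the sum of the $p$ smallest in-degrees of all nodes.

The first row covers both models that `Washdown` fits: the one-factor model and the pure two-factor model. If every latent in a tree has at least three neighbors, then $\binom{p-1}2=df+k$, so the correction is one degree of freedom per latent.

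The proofs move the sample covariance matrix away from the true one along a Brownian path, and ask how much of that motion the fitted matrix can follow. Two facts make this work:

- motion along straight lines inside the model does not increase the statistic to leading order, however strongly the model is curved in other directions;
- a latent variable model contains many such lines through every point, including singular points, once that point is suitably parameterized.

Earlier work either studies one true parameter at a time or changes the test. Chernoff (1954) and Drton (2009) describe pointwise limits through tangent cones, and Drton works out the singular points of the one-factor model. Sturma, Drton and Leung (2022) test latent trees with incomplete U-statistics, and Wasserman, Ramdas and Balakrishnan (2020) split the sample. The uniform bounds of Andrews and Mikusheva (2016) depend on curvature, which is unbounded here. Guggenberger et al. (2012) prove a uniform χ² bound in linear instrumental variable models. The closest antecedent of our correction is in Cox (2024), where projecting over the weakly identified parameter of a one-factor model costs one degree of freedom.

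The nominal number is the corank of a Jacobian at a random point (Geiger, Heckerman and Meek, 1996), and graphical rules for it exist under structural assumptions (Ng et al., 2026). Theorem 3 shows that a general deterministic polynomial-time rule would solve the symbolic rank problem of Edmonds (1967).

## 2 Correctness of the counts

We make the following assumptions:

- the observations are independent draws from $N(0,\Sigma)$, and $\Sigma$ is positive definite;
- $\mathcal M$ is closed within the positive definite matrices, and the minimum defining $T_n$ is global.

The model of a directed acyclic graph is the closure of the set of observed covariance matrices of linear systems on that graph with independent errors. Taking the closure changes neither $T_n$ nor the supremum in the definition of validity, by continuity.

A *latent tree* is a tree whose leaves are all observed. Its internal nodes may be latent or observed. Its model consists of the positive definite matrices in which each correlation is the product of edge correlations $\rho_e\in[-1,1]$ along the connecting path.

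Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, of dimension $N=\binom{p+1}2$, with inner product $\langle A,B\rangle=\frac12\operatorname{tr}(AB)$. For vectors, write $a\circ b=ab^T+ba^T$ and $\hat a=a/|a|$. Then $\langle H,a\circ b\rangle=a^THb$.

Fix $\Sigma\in\mathcal M$ and use coordinates in which $\Sigma=I$. A *curve* is a smooth map $\gamma:(-\epsilon,\epsilon)\to\mathcal M$ with $\gamma(0)=I$. A matrix $V$ is *free* if $I+sV$ is a curve. A *tracking family* is a finite list of matrices $Z_j\in\mathbb S$ and curves $\gamma_j$ such that:

- $\sum_j\langle Z_j,H\rangle^2\le|H|^2$ for every $H\in\mathbb S$;
- $\sum_j\gamma_j''(0)$ is a linear combination of velocities of curves.

Its *gain* is $\sum_j\big(|Z_j|^2-|Z_j-\gamma_j'(0)|^2\big)$.

The first lemma turns gain into degrees of freedom. The idea comes from the Laplacian comparison for the distance to a minimal submanifold (Heintze and Karcher, 1978). Klartag (2018) uses a related martingale argument for complex varieties.

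**Lemma 1** *Let $d$ be a positive integer. If every point of $\mathcal M$ has a tracking family with gain at least $N-d$, then $d$ is valid.*

**Proof of Lemma 1:**

The hypothesis and $T_n$ are invariant under linear changes of variables, so let the true covariance matrix be $I$. Fix $R>0$ and a smooth nondecreasing $\varphi:[0,\infty)\to[0,1]$ equal to one on $[q,\infty)$. All $O(\cdot)$ terms below depend only on $p,d,R,\varphi$.

For $|y|\le R$ and large $n$, put $S=I+y/\sqrt n$ and $h(y)=n\min_{\Sigma\in\mathcal M}L(S,\Sigma)$. The function $h$ is continuous and $h(0)=0$. A minimizer $\hat\Sigma$ exists, and $L(S,\hat\Sigma)\le L(S,I)$ gives $\hat\Sigma=I+O(n^{-1/2})$. By Taylor expansion,

$$h(y)=n|S-\hat\Sigma|^2+O(n^{-1/2}).\tag{1}$$

Take a tracking family at $\hat\Sigma$, written in the coordinates $\hat\Sigma^{-1/2}\mathcal M\hat\Sigma^{-1/2}$. Add matrices with constant curves until $\sum_j\langle Z_j,H\rangle^2=|H|^2$ for all $H$. The gain is unchanged, so $\sum_j|Z_j|^2=N$ and $\sum_j|Z_j-\gamma_j'(0)|^2\le d$. Define

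$$\beta_j(s)=nL\big(S+sZ_j/\sqrt n,\ \hat\Sigma^{1/2}\gamma_j(s/\sqrt n)\hat\Sigma^{1/2}\big).$$

For $|y|<R$ and small $s$ we have $\beta_j(s)\ge h(y+sZ_j)$, with equality at $s=0$.

Since $\hat\Sigma$ is a minimizer, the derivative of $L$ in its second argument vanishes on the velocity of every curve. Hence $\beta_j'(0)=2\sqrt n\langle\hat\Sigma^{-1}-S^{-1},Z_j\rangle$, and the accelerations contribute nothing to $\sum_j\beta_j''(0)$. The Hessian of $L$ at $(I,I)$ is the form $(A,B)\mapsto2|A-B|^2$. Therefore

$$\sum_j\beta_j'(0)^2=4h(y)+O(n^{-1/2}),\qquad\sum_j\beta_j''(0)\le2d+O(n^{-1/2}).\tag{2}$$

Next, let $Q_d=|z+\sqrt\tau\,\xi|^2$, where $\xi$ is standard normal in $\mathbb R^d$ and $|z|^2=x$. Put $F(\tau,x)=E\varphi(Q_d)$. The heat equation gives

$$F_\tau=2xF_{xx}+dF_x.\tag{3}$$

Differentiating the Poisson mixture formula for the noncentral χ² law gives $F_x=E\varphi'(Q_{d+2})\ge0$ and $F_{xx}=E\varphi''(Q_{d+4})$. Both are bounded.

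Extend $\varphi(h(y))$ to a continuous function $\psi:\mathbb S\to[0,1]$. Let $\Psi(\tau,y)=E\psi(y+\sqrt\tau Z)$, with $Z$ standard normal in $\mathbb S$. On $[0,1]\times\{|y|\le R\}$ consider

$$w(\tau,y)=\Psi(\tau,y)-F(\tau,h(y))-\frac{|y|^2+N\tau}{R^2}-\eta\tau ,\qquad \eta>0 .$$

It is nonpositive when $\tau=0$ or $|y|=R$. Suppose it has a positive maximum at $(\tau,y)$. There,

$$0\le w_\tau=\tfrac12\Delta\Psi-F_\tau-N/R^2-\eta .$$

Since $F_x\ge0$, replacing $h(y+sZ_j)$ by $\beta_j(s)$ in $w(\tau,y+sZ_j)$ gives a smooth function with a local maximum at $s=0$. Summing the second derivatives over $j$,

$$\Delta\Psi-F_{xx}\sum_j\beta_j'(0)^2-F_x\sum_j\beta_j''(0)-2N/R^2\le0 .$$

With (2) and (3), these two inequalities give $\eta\le O(n^{-1/2})$. So $w\le0$ when $\eta$ is a large enough multiple of $n^{-1/2}$. At $(1,0)$ this reads

$$E\psi(Z)\le E\varphi(\chi^2_d)+N/R^2+O(n^{-1/2}).$$

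The law of $\sqrt n(S-I)$ does not depend on the model. It converges to that of $Z$ in total variation, since the densities converge. Also $P(|Z|>R)\le N/R^2$. Hence, uniformly in the true matrix,

$$P(T_n>q)\le E\varphi(\chi_d^2)+2N/R^2+o(1).$$

Let $n\to\infty$, then $R\to\infty$, and finally let $\varphi$ decrease to the indicator of $[q,\infty)$. □

The next two lemmas treat trees. The first uses the independent contrasts of Felsenstein (1985).

**Lemma 2** *Every point of a latent tree model with $p\ge3$ has a tracking family with gain $2p-1$.*

**Proof of Lemma 2:**

*Choice of parameters.* Root the tree at an observed node $r$, and give all variables unit variance. Suppose all edges from a latent $u$ to its children have correlation zero. Set the correlation of its parent edge to zero and that of one child edge to one. Every path through $u$ still has product zero, so $\Sigma$ is unchanged. Doing this from the leaves upward, we arrange that every latent is correlated with some observed descendant.

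Now contract all edges with $|\rho_e|=1$. No two observed nodes merge, since $\Sigma$ is positive definite. The contracted tree gives a submodel that contains $\Sigma$. We may thus assume $|\rho_e|<1$ for every edge.

Let $\mathcal H$ be the span of the observed variables, with covariance as inner product, and let $\pi$ be orthogonal projection onto $\mathcal H$. We identify $\mathbb S$ with the symmetric operators on $\mathcal H$. For an edge $u\to w$, put $E_w=\operatorname{span}(\pi X_u,\pi X_w)$. Then

$$\text{every symmetric operator with range in }E_w\text{ is free.}\tag{4}$$

To see this, perturb the $2\times2$ covariance matrix of $(X_u,X_w)$ and keep the conditional law of the other variables given this pair. The result is still Markov on the tree. The observed covariance changes linearly, by an arbitrary small operator with range in $E_w$.

*Contrasts.* Let $\mathcal H_u$ be the span of the observed variables in the subtree of $u$. Let $W_u$ be the hyperplane of $\mathcal H_u$ uncorrelated with $X_u$. By the Markov property, $W_u$ is uncorrelated with every variable outside that subtree.

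For an edge $u\to w$ with correlation $\rho$, the space $W_w$ and the observed variables outside the subtree of $w$ together span a hyperplane of $\mathcal H$. Its normal is the nonzero vector $\pi(X_w-\rho X_u)$. Hence

$$\text{a variable uncorrelated with this hyperplane has its projection in }E_w.\tag{5}$$

For each child $w$ of $u$, take a nonzero $M_w\in\mathcal H_w$ orthogonal to $W_w$. It is correlated with $X_w-\rho X_u$, so it is not a multiple of $X_u$. Scale it so that

$$M_w=\lambda_wX_u+e_w,$$

where $e_w$ has unit variance and is uncorrelated with $X_u$. Each $e_w$ is uncorrelated with $W_w$ and with everything outside the subtree of $w$. So the $e_w$ are orthonormal, and $\pi e_w\in E_w$ by (5).

If $u$ is observed, put $\ell=0$. If $u$ is latent, the vector $\lambda=(\lambda_w)$ is nonzero, and we put $\ell=\lambda/|\lambda|$. In both cases let

$$C_u=\Big\{\sum_wy_we_w:\ \sum_wy_w\ell_w=0\Big\}\subset\mathcal H .$$

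Counting dimensions shows that $W_u$ is the orthogonal sum of $C_u$ and the spaces $W_w$. Thus

$$\mathcal H=\operatorname{span}(X_r)\oplus\bigoplus_uC_u .$$

Fix $u$, and define

$$\sigma=\pi X_u\ne0,\qquad\bar e=\sum_w\ell_we_w,\qquad c_w=e_w-\ell_w\bar e\in C_u .$$

Let $t$ be the component of $\pi\bar e$ orthogonal to $\sigma$, and put $g_w=c_w+\ell_wt$. Both $\sigma$ and $t$ are orthogonal to $W_u$, and $|t|\le1$. The vector $g_w$ differs from $\pi e_w$ by a multiple of $\sigma$, so $g_w\in E_w$. If $u$ is latent, then $t\in E_u$ by (5), and otherwise $t=0$. Since $\sum_w\ell_wc_w=0$,

$$\sum_wg_wg_w^T=\Pi_u+tt^T\preceq I,\tag{6}$$

where $\Pi_u=\sum_wc_wc_w^T$ is the projection onto $C_u$.

*Moving the loadings.* Adding a multiple of $X_u$ to the equation of a child $w$ changes each $Y\in\mathcal H$ by a multiple of $\operatorname{Cov}(Y,e_w)X_u$. This holds because $\pi e_w$ and $\pi(X_w-\rho X_u)$ are nonzero and parallel. Combining these changes over the children, for any $y\in C_u$ we can replace each $Y$ by $Y+s\operatorname{Cov}(Y,y)X_u/|\sigma|$. This gives the curve

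$$I+s\,y\circ\hat\sigma+s^2yy^T/|\sigma|^2 .$$

Pair it with $Z=y\circ\hat\sigma$, for $y$ in an orthonormal basis of $C_u$. These matrices are orthonormal, and their gain is $\dim C_u$. The accelerations add up to a multiple of $\Pi_u$, which by (4) and (6) is a linear combination of free matrices.

*Moving the variances.* For each $w$ with $c_w\ne0$, put

$$Z_w=\frac{g_w\circ\hat c_w}{\sqrt2},\qquad V_w=\sqrt2\,|c_w|\,\hat g_w\hat g_w^T .$$

By (4), $I+sV_w$ is a curve. Since $g_w^T\hat c_w=|c_w|$, we have $\langle Z_w,V_w\rangle=|V_w|^2=|c_w|^2$. The gain is therefore $\sum_w|c_w|^2=\dim C_u$. By (6),

$$\sum_w\langle Z_w,H\rangle^2\le\tfrac12\sum_w|Hg_w|^2\le|H|^2 .$$

*Assembling the family.* The two lists at $u$ lie in the orthogonal subspaces spanned by $C_u\circ\sigma$ and by $C_u\circ(C_u+\mathbb Rt)$.

Lists at different nodes are also orthogonal. Of two distinct nodes one, say $u'$, is not an ancestor of the other, $u$. Then $C_{u'}$ is orthogonal to $C_u$ and to the vectors $\sigma$ and $t$ of $u$, while every matrix listed at $u'$ has a factor in $C_{u'}$.

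Finally, add the free unit matrix $\sqrt2X_rX_r^T$, paired with its own line. It is orthogonal to all the lists. The union is a tracking family with gain $1+2\sum_u\dim C_u=2p-1$. □

The following lemma shows that this gain cannot be improved in any tree.

**Lemma 3** *Every latent tree model with $p\ge3$ contains a sequence $\Sigma_n$ such that, for all $q>0$,*

$$\liminf_{n\to\infty}P_{\Sigma_n}(T_n>q)\ge P\big(\chi^2_{\binom{p-1}2}>q\big).$$

**Proof of Lemma 3:**

Root the tree at an observed node $r$. Mark one child edge of each latent. Let $u^*$ be the observed node reached from $u$ by following marked edges, so that $u^*=u$ if $u$ is observed. There are $p-1$ unmarked edges. Number them in order of nondecreasing depth.

Put $\epsilon=n^{-2}$ and define $\Sigma_n$ as follows. The root has unit variance. A marked edge copies the parent exactly. Unmarked edge number $a$ copies the parent and adds independent noise of variance $\epsilon^a$. If this edge is $u\to w$, put

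$$Y_a=(X_{w^*}-X_{u^*})/\epsilon^{a/2},$$

and put $Y_0=X_r$. These $p$ observed combinations have covariance $I$ under $\Sigma_n$.

Consider any point of the model at which their covariance is $I+O(n^{-1/2})$. We claim that at this point

$$\operatorname{Cov}(Y_a,Y_b)=O(1/n)\quad\text{for }a>b\ge1.\tag{7}$$

Let edge $a$ be $u\to w$, and let $\xi$ be the residual of $X_{u^*}$ given $X_u$. It is uncorrelated with the residual of $X_{w^*}$, so

$$\operatorname{Var}\xi\le\operatorname{Var}(X_{w^*}-X_{u^*})=O(\epsilon^a).$$

Edge $b$ is no deeper than edge $a$. Each of the two observed variables in $Y_b$ is therefore either $X_{u^*}$, or conditionally independent of $(X_{u^*},X_{w^*})$ given $X_u$. Hence

$$|\operatorname{Cov}(Y_a,Y_b\mid X_u)|\le\operatorname{Var}\xi/\epsilon^{(a+b)/2}=O(1/n).$$

The variable $X_{u^*}-\xi$ is a multiple of $X_u$, and it differs from $Y_0$ by $O(1/n)$ in $L^2$. So $X_u$ has correlation $O(n^{-1/2})$ with both $Y_a$ and $Y_b$. This proves (7).

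In the coordinates $Y$, the fitted matrix is $I+O_P(n^{-1/2})$. By (1) and (7),

$$T_n\ge\sum_{a>b\ge1}nS_{ab}^2-o_P(1).$$

The sum converges in law to χ² with $\binom{p-1}2$ degrees of freedom. □

We now turn to general graphs. Write $k_v$ for the in-degree of a node $v$.

**Lemma 4** *Let $\Sigma$ belong to the model of a directed acyclic graph, in coordinates where $\Sigma=I$. There are vectors $b_v$ and subspaces $E_v\ni b_v$, one for each node, such that:*

1. *$\sum_vb_vb_v^T=I$;*
2. *$b_v\circ y$ is free for every $y\in E_v$;*
3. *$E_v$ lies in the span of $b_v$ and the vectors $b_u$ of the ancestors of $v$;*
4. *$\dim E_v=1+k_v$ whenever $b_v\ne0$.*

**Proof of Lemma 4:**

Number the $m$ nodes in topological order, and identify their standardized errors with the standard basis $e_1,\dots,e_m$ of $\mathbb R^m$. A linear system with positive error variances determines a *configuration*. It consists of the $p\times m$ matrix $B$ whose rows are the observed variables, and the subspaces $P_v$ spanned by the parents of each node.

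Take the closure of the set of configurations, using the Grassmannians for the subspaces. By compactness, $\Sigma$ is represented in this closure by a configuration with $BB^T=I$. Each $P_v$ still has dimension $k_v$ and lies in the span of the errors of the ancestors of $v$. Let $b_v=Be_v$ and $E_v=BP_v+\mathbb Rb_v$. Properties 1 and 3 follow.

For $y\in P_v$ and $\alpha>0$, replacing $e_v$ by $\alpha e_v+y$ changes only the coefficients and the error variance of node $v$. By approximation, for every configuration in the closure and every $\alpha\ge0$, the matrix

$$B'=B+b_v\big((\alpha-1)e_v+y\big)^T$$

again belongs to a configuration in the closure. It satisfies

$$B'B'^T=I+b_v\circ By+(\alpha^2+|y|^2-1)\,b_vb_v^T .\tag{8}$$

For small $y$, we can choose $\alpha$ to give the last coefficient any small value. This proves property 2.

Among the configurations representing $\Sigma$, choose one that minimizes $(|b_m|,|b_{m-1}|,\dots,|b_1|)$ lexicographically. Suppose $b_v\ne0$ and $\dim E_v\le k_v$. Then $By=\beta b_v$ for some unit $y\in P_v$ and some $\beta$. Apply (8) to $\theta y$ with $\alpha=0$, where $\theta^2+2\beta\theta=1$. The covariance matrix and all columns after $v$ are unchanged, while column $v$ becomes zero. This contradicts minimality and proves property 4. □

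**Lemma 5** *Every point of the model of a directed acyclic graph has a tracking family with gain at least $p+\nu/2$. If no observed node has children and there are $k<p$ latents, it also has one with gain at least $p-k+\mu$.*

**Proof of Lemma 5:**

Use the vectors of Lemma 4. For $b_v\ne0$, the space $\mathcal F_v=b_v\circ E_v$ has the orthonormal basis

$$\sqrt2\,\hat b_v\hat b_v^T,\quad\hat b_v\circ y_1,\ \dots,\ \hat b_v\circ y_{k_v},\tag{9}$$

where $\hat b_v,y_1,\dots,y_{k_v}$ is an orthonormal basis of $E_v$.

Suppose linear maps $R_v:\mathbb S\to\mathbb R^p$ satisfy $\sum_v|R_vH|^2\le|H|^2$. Take as matrices $Z_j$ those representing the coordinates of the maps $R_v$. Pair each with the line along its projection onto $\mathcal F_v$. This is a tracking family, and node $v$ contributes to its gain the sum of $|R_vV|^2$ over the basis (9).

For the first claim, take $R_vH=Hb_v/\sqrt2$. Node $v$ contributes $|b_v|^2(1+k_v/2)$. The numbers $|b_v|^2$ lie in $[0,1]$ and add up to $p$, so the gain is at least $p+\nu/2$.

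For the second claim, let $U$ be the span of the vectors $b_v$ of the latents. Write each $H$ in blocks along $U^\perp\oplus U$, and put

$$\tilde H=\begin{pmatrix}H_{11}/\sqrt2&H_{12}\\0&H_{22}/\sqrt2\end{pmatrix}.$$

The Frobenius norm of $\tilde H$ is $|H|$. So the maps $R_iH=\tilde H^Tb_i$, for observed $i$, satisfy the required inequality. Write $b_i=c_i+u_i$, with $c_i\perp U$ and $u_i\in U$. We show that node $i$ contributes at least $(1+k_i)|c_i|^2$.

This is trivial if $c_i=0$. By property 3, $E_i\subset U+\mathbb Rc_i$. If $u_i=0$, then $R_i/|b_i|$ is an isometry on $\mathcal F_i$, and the bound follows.

Otherwise write $\hat b_i=\sqrt a\,\hat c_i+\sqrt z\,\hat u_i$ with $a+z=1$, and let $y_0=-\sqrt z\,\hat c_i+\sqrt a\,\hat u_i$. Direct calculation gives these values of $|R_iV|^2/|b_i|^2$:

$$\begin{aligned}
r_0&=a^3+z(\sqrt2a+z)^2&&\text{for }V=\sqrt2\,\hat b_i\hat b_i^T,\\
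r_1&=2a^2z+a\big(a+(\sqrt2-1)z\big)^2&&\text{for }V=\hat b_i\circ y_0,\\
r_2&=(a+z/\sqrt2)^2&&\text{for }V=\hat b_i\circ y',\ \ y'\in U,\ y'\perp u_i,\ |y'|=1 .
\end{aligned}$$

The images in the last two cases are orthogonal. Comparing with $a=a(a+z)=a(a+z)^2$ gives $r_0\ge a$, $r_2\ge a$ and $r_0+r_1\ge2a$. Let $\theta=\sum_{j\ge1}(y_j^Ty_0)^2$, so that $0\le\theta\le\min(1,k_i)$. The contribution of node $i$ is

$$|b_i|^2\big(r_0+\theta r_1+(k_i-\theta)r_2\big)\ge|b_i|^2(1+k_i)a=(1+k_i)|c_i|^2 .$$

The numbers $|c_i|^2$ lie in $[0,1]$ and add up to $\dim U^\perp\ge p-k$. The gain is thus at least $p-k+\mu$. □

The last lemma concerns the dimension. Here a model is an acyclic graph together with a list of pairs of errors that may be correlated. A *symbolic matrix* has entries that are affine functions of indeterminates $x_1,\dots,x_m$ with integer coefficients. The proof uses the standard description of fibers by vanishing error covariances, as in Foygel, Draisma and Drton (2012).

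**Lemma 6** *Given a symbolic matrix $M$, one can construct in polynomial time a model with a single latent, which has three pure indicators, such that the number of parameters minus the dimension equals the nullity of $M$ over $\mathbb Q(x_1,\dots,x_m)$.*

**Proof of Lemma 6:**

First rewrite the system $Mz=0$, without changing its nullity, so that every unknown has a type in $\{1,2,3\}$ and every equation is of one of these kinds:

- kind $0$: a sum of one, two or three unknowns of distinct types is zero;
- kind $j\ge1$: $z+x_jz'=0$, where $z$ has type 1 and $z'$ has type 2.

To do so, introduce a new unknown with one defining equation for each partial sum, doubling and product by an $x_j$. Chains of two-term equations copy $z$ or $-z$ into any type, since a triangle has walks of both parities between any two vertices.

Create indicators $A_0,\dots,A_3$ and $W_0,\dots,W_m$, one indicator for each unknown $z$, and one for each equation $e$. Add the edges $A_0\to z$, and add $A_i\to e$ when $e$ contains an unknown of type $i$. Allow all pairs of their errors to be correlated, except:

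1. $A_i$ and $A_{i'}$, for $i\ne i'$;
2. $A_i$ and $z$, when $i$ is neither $0$ nor the type of $z$;
3. $e$ and $z$, when $z$ occurs in $e$;
4. $e$ and $W_j$, when $e$ has kind $j$.

Add a latent of unit variance that is a parent of all these indicators and of three further pure ones. At generic parameters, the pure indicators determine all covariances with the latent up to a common sign. They therefore determine the covariance matrix given the latent. Up to that sign, a point of the same fiber is then specified by its coefficients on the edges out of the $A_i$.

Subtract $\Delta_{vi}$ from the coefficient of $A_i\to v$. The error $\varepsilon_v$ becomes $\varepsilon_v+\sum_i\Delta_{vi}\varepsilon_{A_i}$. We remain in the fiber exactly when the four listed sets of error covariances remain zero. The first two do so automatically. Writing $\omega$ for the original error covariances, the other two require

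$$\Delta_{ei}\,\omega(A_i,z)+\Delta_{z0}\,\omega(A_0,e)=0,\qquad\sum_i\Delta_{ei}\,\omega(A_i,W_j)=0,$$

where, in the first equation, $i$ is the type of $z$. Use the first equations to eliminate the $\Delta_{ei}$, and give the unknown $z$ of type $i$ the value $\Delta_{z0}\,\omega(A_i,W_0)/\omega(A_i,z)$. The second equations become exactly the rewritten system, evaluated at

$$x_j=\frac{\omega(A_2,W_j)\,\omega(A_1,W_0)}{\omega(A_1,W_j)\,\omega(A_2,W_0)} .$$

These ratios are algebraically independent. So the generic fiber has dimension equal to the nullity of $M$. □

We can now state and prove the main results.

**Theorem 1** *For every latent tree model on $p\ge3$ Gaussian observed variables and every $q>0$,*

$$\lim_{n\to\infty}\ \sup_{\Sigma\in\mathcal M}P_\Sigma(T_n>q)=P\big(\chi^2_{\binom{p-1}2}>q\big).$$

*If there are $k$ latents, each with at least three neighbors, then $\binom{p-1}2=df+k$.*

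**Proof of Theorem 1:**

Since $N-(2p-1)=\binom{p-1}2$, Lemmas 1 and 2 give the upper bound. Lemma 3 gives the lower bound. Under the degree condition, the $p$ variances and $p+k-1$ edge correlations are generically identified up to sign. The dimension is then $2p+k-1$. □

**Theorem 2** *Consider the Gaussian model of a directed acyclic graph with independent errors, $p$ observed nodes and $k$ latents. Let $\mu$ and $\nu$ be as in Table 1.*

*(a) Every positive integer $d\ge\binom p2-\nu/2$ is valid.*

*(b) If no observed node has children and $k<p$, every positive integer $d\ge\binom p2+k-\mu$ is valid.*

*(c) For a pure measurement model with freely correlated latents and at least three indicators per latent, the smallest valid $d$ satisfies*

$$df+\binom k2+1\le d\le df+\binom k2+2k .$$

**Proof of Theorem 2:**

Parts (a) and (b) follow from Lemmas 1 and 5. In (c) we have $\mu=p-k$ and $df=\binom{p-1}2-\binom k2-1$. The upper bound follows from (b), and it remains to show that $d\ge\binom{p-1}2$.

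Take the true matrix $\Sigma_0=\mathbf 1\mathbf 1^T+\operatorname{diag}(0,1,\dots,1)$, which belongs to the closed model. Define a map $f$ into $\mathbb R^{\binom{p-1}2}$ by

$$f_{ij}(\Sigma)=\frac{\sigma_{ij}\sigma_{11}}{\sigma_{1i}\sigma_{1j}}-1,\qquad2\le i<j\le p .$$

It vanishes at $\Sigma_0$ and has a surjective derivative there. At a nearby point of the model, if $X_i$ and $X_j$ measure the latents $F_a$ and $F_b$, then

$$f_{ij}=K_{ab}:=\frac{\sigma_{11}\operatorname{Cov}(F_a,F_b\mid X_1)}{\operatorname{Cov}(F_a,X_1)\operatorname{Cov}(F_b,X_1)} .$$

The matrix $K$ is positive semidefinite. Each of its entries occurs among the $f_{ij}$, since each latent has two indicators other than $X_1$. So $f$ maps the model near $\Sigma_0$ into a closed convex cone $\mathcal K$ that contains no line.

Give the target space the quotient norm induced by the derivative of $f$, in coordinates where $\Sigma_0=I$. By (1), $T_n$ is asymptotically at least the squared distance to $\mathcal K$ from a standard normal vector $Z'$ in that space. This distance equals $|Z'|$ on the polar cone of $\mathcal K$. The polar cone has nonempty interior, and hence some probability $\kappa>0$. Since the length and direction of $Z'$ are independent,

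$$\liminf_{n\to\infty}P_{\Sigma_0}(T_n>q)\ge\kappa\,P\big(\chi^2_{\binom{p-1}2}>q\big).$$

If $d<\binom{p-1}2$, the right side exceeds $P(\chi^2_d>q)$ for large $q$. □

**Theorem 3** *Computing $df$ for acyclic linear models with latent variables and correlated errors is polynomial-time equivalent to computing the rank of a symbolic matrix. This remains true for models with a single latent that has three pure indicators, if edges and correlated errors are allowed among the other indicators.*

**Proof of Theorem 3:**

Lemma 6 gives one reduction. For the other, the covariance matrix is a submatrix of $(I-A)^{-1}\Omega(I-A)^{-T}$, where $A$ holds the edge coefficients and $\Omega$ the error covariances. Treat these parameters as indeterminates. The differential is computed from the unknown increments by additions, transpositions, multiplications by $\Omega$, and solutions of linear systems in $I-A$ or its transpose.

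Introduce a matrix of new unknowns for each intermediate result, and set the observed block of the final result to zero. This gives a symbolic linear system of polynomial size whose nullity equals that of the Jacobian. □

Kabanets and Impagliazzo (2004) proved that a deterministic polynomial-time test for the vanishing of symbolic determinants would imply a circuit lower bound: either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$, or the permanent has no arithmetic formulas of polynomial size. By Theorem 3, a deterministic polynomial-time rule for $df$ would imply the same.

## 3 Implementation issues

Using Theorem 1 requires only a change of critical value. The threshold depends on the number of observed variables alone, so the one-factor and two-factor steps of `Washdown` can share it. No smaller fixed threshold controls the level uniformly. Table 2 shows the effect of using the nominal number instead.

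| Model | $df$ | Valid number | Worst-case limiting size |
|---|---|---|---|
| one factor, 4 indicators | 2 | 3 | 11% |
| two factors, 2 + 2 indicators | 1 | 3 | 28% |
| two factors, 3 + 3 indicators | 8 | 10 | 11% |
| trivalent tree with latent internal nodes | $\binom{p-2}2$ | $\binom{p-1}2$ | about 26% for large $p$ |

Table 2: Size of the nominal 5% test, computed from Theorem 1.

Some programs permit negative variance estimates. This enlarges the model and can only decrease the statistic, so our valid numbers remain valid. The lower bounds concern the fit with nonnegative variances. A local optimum of the likelihood can give a larger statistic than $T_n$, and is not covered.

## 4 Discussion

For latent trees, the question of degrees of freedom has an exact answer, and the answer does not depend on the tree. The worst case constructed in Lemma 3 has nearly duplicate variables. At regular points the nominal number remains correct, and the corrected test is conservative.

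For general graphs we have not found the smallest valid number. Theorem 2(a) credits each counted edge with only half a degree of freedom, which is wasteful when there are no latents. Theorem 2(c) shows that one extra degree of freedom per latent is not enough in general, although its lower bound may take effect only at very small significance levels.

The statistical results are asymptotic, for Gaussian data and a model chosen in advance. Controlling the error of a whole purification search, in which each tested subset depends on earlier tests, remains open.

## References

Andrews, I. and Mikusheva, A. (2016) "A geometric approach to nonlinear econometric models". *Econometrica* 84(3).

Chernoff, H. (1954) "On the distribution of the likelihood ratio". *Annals of Mathematical Statistics* 25(3).

Cox, G. F. (2024) "Weak identification in low-dimensional factor models with one or two factors". arXiv:2211.00329.

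Drton, M. (2009) "Likelihood ratio tests and singularities". *Annals of Statistics* 37(2), 979-1012.

Edmonds, J. (1967) "Systems of distinct representatives and linear algebra". *Journal of Research of the National Bureau of Standards* 71B.

Felsenstein, J. (1985) "Phylogenies and the comparative method". *American Naturalist* 125(1).

Foygel, R., Draisma, J. and Drton, M. (2012) "Half-trek criterion for generic identifiability of linear structural equation models". *Annals of Statistics* 40(3).

Geiger, D., Heckerman, D. and Meek, C. (1996) "Asymptotic model selection for directed networks with hidden variables". *Proceedings of UAI*.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012) "On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression". *Econometrica* 80(6).

Heintze, E. and Karcher, H. (1978) "A general comparison theorem with applications to volume estimates for submanifolds". *Annales scientifiques de l'École Normale Supérieure* 11(4).

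Kabanets, V. and Impagliazzo, R. (2004) "Derandomizing polynomial identity tests means proving circuit lower bounds". *Computational Complexity* 13.

Klartag, B. (2018) "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets". *Journal of Geometric Analysis* 28.

Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P. and Zhang, K. (2026) "Score-based causal discovery of latent variable causal models". arXiv:2605.20396.

Silva, R. "The new Washdown algorithm". Draft, Center for Automated Learning and Discovery, Carnegie Mellon University.

Sturma, N., Drton, M. and Leung, D. (2022) "Testing many and possibly singular polynomial constraints". arXiv:2208.11756.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020) "Universal inference". *Proceedings of the National Academy of Sciences* 117(29).
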